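# How small must the margin be in optimal oblique classification trees?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed-integer formulations for oblique classification trees replace the strict inequality of each split by a margin $\mu>0$. If $\mu$ is too large, they cut off every optimal tree. For $n$ data points with $p$ randomly perturbed features, a general position argument only justifies $\mu=n^{-O(p)}$. We prove that the number of features can be removed from this exponent. After a perturbation of size $\sigma$ of any dataset, the formulation of Bertsimas and Dunn and the flow formulation of Alès, Huré and Lambert are exact at depth $\delta$, with probability at least $1-\eta$, for $\mu=(\sigma\eta/np)^{O(\delta^2)}$. This holds for any labels, number of classes, sparsity penalty and minimal leaf size. At fixed depth, coefficients with logarithmically many bits are therefore exactly optimal. For trees with large leaves we obtain a polynomial margin whose exponent does not depend on the depth, and which reaches the scale $1/n$. This scale is best possible up to a logarithm. Without the perturbation, no inverse polynomial margin is even approximately exact, already for binary features.

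**Keywords:** optimal classification trees, oblique splits, mixed-integer programming, smoothed analysis, numerical precision

## 1 Introduction

### 1.1 Related works

An oblique classification tree sends a point $x$ to the left of a node if $a^\top x<b$, and to the right otherwise. A mixed-integer program cannot express a strict inequality. Formulation $(T^H)$ of [Bertsimas and Dunn, 2017] therefore imposes $\|a\|_1\le1$ and requires $a^\top x\le b-\mu$ on the left branch, for a parameter $\mu>0$. The flow formulation $(F^H)$ of [Alès et al., 2023], which builds on [Aghaei et al., 2020], imposes this margin only on the correctly classified points.

Alès et al. point out the difficulty of choosing $\mu$. Below the accuracy of the solver the constraint loses its meaning, while a large value may change the optimum. They also construct datasets on which the two formulations have different optimal values. This raises the question of when either formulation computes an optimal tree at all.

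Other approaches change the objective by rewarding large margins [Blanco et al., 2021], or search combinatorially among hyperplanes [He, 2025]. Even for one split, exact algorithms are expected to need about $n^p$ operations in the worst case [Munteanu et al., 2026]. No useful worst-case value of $\mu$ exists either, since a single split on $p$ binary features may need integer coefficients of size $2^{\Omega(p\log p)}$ [Håstad, 1994].

Smoothed analysis [Spielman and Teng, 2004] asks whether such examples survive a small random perturbation. The closest results concern one linear system. A perturbed system is unlikely to be feasible with only a very small margin [Blum and Dunagan, 2002, Dunagan et al., 2011]. In our setting this covers a tree with one split and no misclassification.

For integer programs with perturbed linear constraints or objectives, logarithmically many bits of the input determine the optimum [Beier and Vöcking, 2006, Röglin and Vöcking, 2007]. These results use the bounded integer range of the unknowns, whereas splits are continuous. Smoothed precision bounds for geometric algorithms [Erickson et al., 2020] depend on the size of the predicates evaluated, which here involve $p+1$ points.

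For a general tree, the optimization chooses which points are misclassified and which points reach each node. A union bound over the sets of $p+1$ points that may support a split only gives a margin $n^{-O(p)}$. We know of no better earlier guarantee, even for one split with misclassifications.

### 1.2 Our contribution

We show that among the optimal trees of a perturbed dataset there is one whose splits are all well separated from the data. Our main results are:

1. At depth $\delta$, both formulations are exact with probability at least $1-\eta$ for $\mu=(\sigma\eta/np)^{O(\delta^2)}$, with no assumption on the optimal tree (Theorem 1).
2. Integer coefficients of $O(\delta^2\log(np/\sigma\eta))$ bits attain the optimum, for all values of the complexity penalty at once (Corollary 1).
3. When an optimal tree has large leaves, the failure probability is linear in $\mu$ and polynomial in all other parameters, including the depth, up to an exponentially small term (Theorem 2).
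4. Slightly above the scale $1/n$, $(T^H)$ can misclassify half of a separable random dataset (Proposition 2). Without perturbation, both formulations can misclassify a quarter of a separable dataset for every inverse polynomial $\mu$ (Proposition 3).

From the works above on linear and integer programs we take the idea of exposing one random constraint at a time. For one linear system, the positions of a point that destroy feasibility form a convex set, whose boundary is easy to control. For trees, the admissible positions form a union of exponentially many polyhedra, which may be arbitrarily thin. We overcome this by widening the splits in a suitable order, moving points towards other points of the dataset.

Section 2 defines the models and the perturbation. Section 3 presents the basic probabilistic step. Section 4 proves the main theorem, and Section 5 treats large leaves. Section 6 gives the lower bounds, and Section 7 concludes.

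## 2 Preliminaries

### 2.1 Trees and formulations

We consider a dataset $(X_i,y_i)_{i\in\mathcal I}$, where $\mathcal I=\{1,\dots,n\}$, $n\ge2$, and $X_i=(x_{i,1},\dots,x_{i,p})\in[0,1]^p$. We fix a depth $\delta\ge1$, a minimal leaf size $\beta\le n$, and a budget $C$ on the total number of non-zero coefficients.

Each splitting node $t$ of a tree carries a function $h_t(x)=a_t^\top x-b_t$ with $\|a_t\|_1=1$, and routes points according to its sign. Each leaf carries a class. Let $\mathcal I_t$ be the set of data points reaching $t$. The *clearance* of $t$ is $\min_{i\in\mathcal I_t}|h_t(X_i)|$.

A tree is *admissible* if:

- it has depth at most $\delta$ and at most $C$ non-zero coefficients $a_{j,t}$;
- each leaf receives at least $\max(\beta,1)$ points;
- all its clearances are positive.

Requiring non-empty leaves and positive clearances loses nothing, since a split with an empty side can be removed and a threshold can be slightly moved. We may thus assume $\delta\le n$ and $C\le np$. Each hyperplane of an admissible tree meets $[0,1]^p$, so $|h_t|\le1$ on this cube.

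Let $\mathrm{OPT}$ be the least number of misclassifications of an admissible tree. A tree attaining it is *optimal*. Let $v_T(\mu)$ and $v_F(\mu)$ be the least numbers of misclassifications in $(T^H)$ and $(F^H)$ under the budget $C$.

In $(T^H)$ the two sides of each split are separated by a strip of width $\mu$. Placing the threshold at the centre of this strip shows that $v_T(\mu)\ge \mathrm{OPT}$, and that

$$v_T(\mu)=\mathrm{OPT}\iff\text{some optimal tree has all clearances at least }\mu/2.\tag{1}$$

In $(F^H)$, which has no minimal leaf size, a point may lie in a strip but then counts as misclassified. For $\beta=0$ we have

$$\mathrm{OPT}\le v_F(\mu)\le v_T(\mu),\tag{2}$$

where the second inequality comes from the proof of Proposition 6 in [Alès et al., 2023]. It is therefore enough to prove the exactness of $(T^H)$.

### 2.2 Perturbed datasets

Let $0<\sigma\le1$. A random dataset is *$\sigma$-smooth* if its labels are fixed and its entries $x_{i,j}$ are independent, each with a unimodal density on $[0,1]$ bounded by $1/\sigma$.

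For example, one may take any labelled dataset in $[0,1-\sigma]^p$ and add uniform noise on $[0,\sigma]$ to each entry. By conditioning, our results also apply to a sample from any distribution whose features are recorded with such noise. The original features may be dependent, and the labels may depend on them arbitrarily.

All the events below are semi-algebraic, hence measurable.

## 3 Moving one point at a time

For an *anchor* $z\in[0,1]^p$, we write
$$\psi_s(x)=z+e^{-s}(x-z),\qquad s\ge0.$$
This flow moves $x$ along the segment towards $z$. We first show that a set which the flow leaves quickly, and does not soon re-enter, has small probability.

**Lemma 1.** *Let $0<\varepsilon\le L$, and let $S$ be a Borel set such that $\psi_s(S)\cap S=\emptyset$ for all $s\in[\varepsilon,L]$. In a $\sigma$-smooth dataset,*
$$\Pr(X_i\in S)\le\varepsilon\Big(\frac1L+\frac{3p}{\sigma}\Big).$$

*Proof.* Let $f$ be the density of $X_i$. Suppose first that $f$ is smooth, and put
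$$g(x)=\operatorname{div}\big(f(x)(z-x)\big)=\nabla f(x)^\top(z-x)-pf(x).$$
Each factor of $f$ has total variation at most $2/\sigma$. Hence $\|g\|_1\le2p/\sigma+p\le3p/\sigma$.

A change of variables gives $\frac{d}{ds}\int_{\psi_s(S)}f=\int_{\psi_s(S)}g$. Integrating from $0$ to $s$ and averaging over $s\in[0,L]$, we get
$$\int_Sf\le\frac1L\int_0^L\!\!\int_{\psi_s(S)}f\;ds+\int_0^L\!\!\int_{\psi_s(S)}|g|\;ds .$$

By hypothesis, for each $x$ the set $\{s\in[0,L]:x\in\psi_s(S)\}$ has diameter at most $\varepsilon$. By Fubini's theorem the right-hand side is at most $\varepsilon/L+\varepsilon\|g\|_1$.

In general we mollify each factor of $f$, which does not increase its total variation, and pass to the limit in $L^1$. □

A *property* $\mathcal P$ is a condition on a tree and a dataset. It is *attained* if some optimal tree satisfies it. We set $\nu=2$ if $\beta\le1$, and $\nu=n+1$ otherwise.

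When all points but one are fixed, $\mathrm{OPT}$ takes at most $\nu$ values. Indeed, for $\beta\le1$ it exceeds the optimum of the fixed points by $0$ or $1$.

**Lemma 2.** *Fix $i\in\mathcal I$, and let the anchor $z$ be a fixed point of the cube or a data point $X_j$ with $j\ne i$. Let $\mathcal P$ and $\mathcal P'$ be two properties. Suppose that, whenever an admissible tree satisfies $\mathcal P$ and $X_i$ is replaced by $\psi_s(X_i)$ with $s\in[\varepsilon,L]$, the point stays strictly inside its leaf and the tree satisfies $\mathcal P'$ on the new dataset. Then*
$$\Pr(\mathcal P\text{ is attained and }\mathcal P'\text{ is not})\le\nu\varepsilon\Big(\frac1L+\frac{3p}{\sigma}\Big).$$

*Proof.* Condition on the points other than $X_i$. Let $S_v$ be the set of positions of $X_i$ for which $\mathrm{OPT}=v$, $\mathcal P$ is attained and $\mathcal P'$ is not.

Take $x\in S_v$, an optimal tree $T$ satisfying $\mathcal P$, and $s\in[\varepsilon,L]$. At position $\psi_s(x)$, the tree $T$ is admissible, makes $v$ errors and satisfies $\mathcal P'$. If the optimum there is $v$, then $\mathcal P'$ is attained. Thus $\psi_s(x)\notin S_v$.

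We apply Lemma 1 to each of the at most $\nu$ non-empty sets $S_v$. □

The case $L=\infty$ follows by taking a limit. Note that the bound does not depend on the number of trees. As a first application, we settle the case of a single split. Let $V=\{0,e_1,\dots,e_p\}$. Since some coefficient of a split $h$ has absolute value at least $1/p$,

$$\max_{z\in V}|h(z)|\ge\frac1{2p}.\tag{3}$$

**Proposition 1.** *If $\delta=1$, then $\Pr(v_T(\mu)>\mathrm{OPT})\le24\nu np^3\mu/\sigma$.*

*Proof.* We may assume $4p\mu\le1$. For $z\in V$, let $\mathcal P_{z,i}$ state that the tree has one split $h$, that $|h(z)|\ge1/(2p)$, and that the points $l\le i$ on the side of $z$ satisfy $|h(X_l)|\ge\mu$.

If a single leaf is optimal, there is nothing to prove. Otherwise some $\mathcal P_{z,0}$ is attained, by (3). If $\mathcal P_{z,n}$ is attained, moving the threshold by $\mu/2$ gives (1).

A tree satisfying $\mathcal P_{z,i-1}$ already satisfies $\mathcal P_{z,i}$ unless $X_i$ is on the side of $z$. For these remaining trees, Lemma 2 applies with $\varepsilon=4p\mu$ and $L=\infty$. We sum over $z$ and $i$. □

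## 4 A margin for trees of any depth

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let the dataset be $\sigma$-smooth, let $0<\eta<1$, and put*
$$\mu_0=\Big(\frac{\sigma\eta}{np}\Big)^{c\,\delta^2}.$$
*With probability at least $1-\eta$, some optimal tree has all its clearances at least $\mu_0$. On this event $v_T(\mu)=\mathrm{OPT}$ for all $0<\mu\le\mu_0$, and also $v_F(\mu)=\mathrm{OPT}$ if $\beta=0$.*

Proposition 1 shows that a split can be widened by moving the points on only one of its sides. In a deeper tree these points must not cross other splits, so each step uses up most of the clearance gained earlier. Treating the nodes one after the other would give an exponent of order $2^\delta$.

We therefore treat disjoint subtrees in parallel. In each of them the anchor is one of its own data points, so that the splits above it are respected by convexity. A counting argument shows that the anchor can be chosen far from all but $4\delta$ of the splits that remain to be widened.

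### 4.1 Two properties of perturbed data

A *split on $J$*, for $J\subseteq\{1,\dots,p\}$, is a function $a^\top x-b$ with $\|a\|_1=1$ and $a$ supported in $J$.

**Lemma 3.** *Let $|J|=s\ge1$, $m\ge2s$ and $\theta>0$. The probability that some split $h$ on $J$ satisfies $|h(X_i)|<\theta$ for $m$ data points is at most*
$$s\binom nm\binom ms\Big(\frac{4p^2\theta}{\sigma}\Big)^{m-s}.$$

*Proof.* Given such a split, choose $j\in J$ with $|a_j|\ge1/s$, and project the $m$ points on the coordinates $J\setminus\{j\}$. Almost surely the projections are in general position. Let $B$ be a set of $s$ of them spanning a simplex of maximal volume.

By Cramer's rule, the projection of each other point $i$ is an affine combination of those of $B$ with coefficients $|\lambda_{i,l}|\le1$. Hence
$$\Big|x_{i,j}-\sum_{l\in B}\lambda_{i,l}x_{l,j}\Big|=\frac1{|a_j|}\Big|h(X_i)-\sum_{l\in B}\lambda_{i,l}h(X_l)\Big|\le s(s+1)\theta\le2p^2\theta .$$

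Now fix $j$, the $m$ points and $B$. Condition on all entries except the $m-s$ entries $x_{i,j}$ with $i\notin B$. Each of these must fall in a prescribed interval of length $4p^2\theta$. Independence and a union bound give the result. □

For the rest of this section we set
$$\theta=\frac{\eta\sigma}{64n^2p^4}.$$

**Lemma 4.** *With probability at least $1-\eta/2$, the following hold for every non-empty $J$.*

*(G1) Every split $h$ on $J$ satisfies $|h(X_i)|<\theta$ for fewer than $2|J|$ data points.*

*(G2) Every partition of at most $|J|/2$ data points into two non-empty parts is realized by a split on $J$ with clearance at least $\theta$.*

*Proof.* There are at most $p^s$ sets $J$ of size $s$. By Lemma 3, (G1) fails with probability at most $\sum_{s\ge1}(8n^2p^3\theta/\sigma)^s\le\eta/7$.

For (G2), we work in the coordinates $J$, with $|J|=s$. Fix $m$ points, $2\le m\le s/2$, and let $X_i$ be one of them. Condition on the others, and let $A$ be their affine hull, of dimension $r\le m-2$. By choosing a maximal minor of a basis, we can write $A$ as the graph of an affine map of $r$ coordinates, whose linear coefficients are at most $1$ in absolute value.

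Suppose that $X_i$ is at $\ell_\infty$-distance less than $p\theta$ from $A$. Then each of its other $s-r\ge s/2$ coordinates lies within $(r+1)p\theta\le p^2\theta/2$ of a value determined by these $r$ coordinates. This has probability at most $(p^2\theta/\sigma)^{s/2}$. For each $s$ there are at most $(np)^s$ choices of $J$, of the points and of $i$. The total probability is thus at most $\sum_{s\ge4}(\eta/64)^{s/2}\le\eta/7$.

Outside this event, duality gives for each of the $m$ points an affine function that equals $1$ at this point, vanishes at the others, and has a gradient of $\ell_1$-norm at most $1/(p\theta)$. A signed sum of these functions takes any prescribed values $\pm1$. After normalization its clearance is at least $p\theta/m\ge\theta$. □

### 4.2 Widening one split in each subtree

The root has depth $0$. A *block of level $d$* is a subtree rooted at a node of depth $d$. A *marking* of level $d$ gives to each such block:

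- an anchor $z$, which is a data point reaching the block or, if $d=0$, possibly a point of $V$;
- a weight $w_t\ge0$ for each of its splitting nodes $t$;
- a subset of its splitting nodes, called *pending*.

We use two properties. Property $\mathcal A(d,k,\rho)$ states that each block of level $d$ has at most $k$ nodes of clearance less than $\rho$. Property $\mathcal B(d,k,q,\rho)$ states that there is a marking of level $d$ such that, in each block:

- (B1) at most $k$ nodes have $w_t<\theta$, and at most $q$ nodes are pending;
- (B2) $|h_t(z)|=w_t$ if $t$ is pending, and $|h_t(z)|\le w_t$ otherwise;
- (B3) $|h_t(X_l)|\ge\rho w_t$ for each non-pending $t$ and each $l\in\mathcal I_t$.

When no node is pending, (B1) and (B3) give

$$\mathcal B(d,k,0,\rho)\ \Longrightarrow\ \mathcal A(d,k,\theta\rho).\tag{4}$$

The next lemma removes one pending node from every block at once.

**Lemma 5.** *Let $q\ge1$, $\rho\le\sigma/(3p)$ and $0<\rho'\le\rho/16$. The probability that $\mathcal B(d,k,q,\rho)$ is attained and $\mathcal B(d,k,q-1,\rho')$ is not is at most $20\,\nu n(n+p)\,\rho'/\rho$.*

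*Proof.* **Choice of the node.** The *anchor side* of a pending node $t$ is the side given by the sign of $h_t(z)$. It is the right side if $h_t(z)=0$.

In each block with a pending node, we descend from the root of the block as follows. At a non-pending node, we go to a child whose subtree contains a pending node. At a pending node, we go to the child on the anchor side if its subtree contains a pending node, and we stop otherwise. We stop at a pending node $t^*$ such that:

- (i) $t^*$ lies on the anchor side of each of its pending ancestors;
- (ii) there is no pending node below $t^*$ on its anchor side.

The points of $\mathcal I_{t^*}$ on the anchor side of $t^*$ are called *movable*.

**Intermediate properties.** For $0\le i\le n$, let $\mathcal C_i$ state that there are a marking satisfying (B1) and (B2), and nodes $t^*$ satisfying (i) and (ii), such that:

- the points $l>i$ satisfy (B3) with $\rho$;
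- the points $l\le i$ satisfy (B3) with $\rho'$;
- the movable points $l\le i$ satisfy $|h_{t^*}(X_l)|\ge2\rho'w_{t^*}$.

By the construction above, $\mathcal B(d,k,q,\rho)$ implies $\mathcal C_0$.

**From $\mathcal C_{i-1}$ to $\mathcal C_i$.** Consider a tree satisfying $\mathcal C_{i-1}$. If $i$ is not movable, the tree satisfies $\mathcal C_i$. The same is true if $X_i$ is the anchor of its block, since then $|h_{t^*}(X_i)|=w_{t^*}$.

Otherwise the anchor $z$ of the block of $i$ is one of the $n-1$ other data points or one of the $p+1$ points of $V$. Fix one of these $n+p$ possibilities, and let $\mathcal P$ be the corresponding case of $\mathcal C_{i-1}$. We check the hypothesis of Lemma 2 with $\mathcal P'=\mathcal C_i$, $\varepsilon=4\rho'$ and $L=\rho/4$.

The new point is $X_i'=(1-\tau)X_i+\tau z$, where $\tau=1-e^{-s}\in[2\rho',\rho/4]$. Let $t$ be a node on the path of $i$, and choose the sign of $h_t$ so that $h_t(X_i)>0$. There are three cases.

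*Case 1: $t$ is above the block.* The anchor reaches the block, so $h_t(z)>0$. Thus $h_t(X_i')>0$.

*Case 2: $t$ is pending.* By (ii), $t$ is $t^*$ or one of its ancestors. By (i) and since $i$ is movable, $h_t(z)=w_t\ge0$. Thus $h_t(X_i')>\tau w_t\ge2\rho'w_t$.

*Case 3: $t$ is in the block and is not pending.* By (B2) and (B3), $|h_t(z)|\le w_t\le h_t(X_i)/\rho$. Thus
$$h_t(X_i')\ge\Big(1-\tau-\frac\tau\rho\Big)h_t(X_i)\ge\frac12h_t(X_i),$$
which is positive and at least $\rho'w_t$.

The point therefore stays in its leaf and meets its new requirements. It is not the anchor of any block, so the other conditions are unchanged. Lemma 2 bounds the failure probability by
$$4\nu\rho'\Big(\frac4\rho+\frac{3p}\sigma\Big)\le\frac{20\nu\rho'}{\rho}.$$
Summing over the anchors and over $i$ bounds the probability that $\mathcal C_0$ is attained and $\mathcal C_n$ is not by $20\nu n(n+p)\rho'/\rho$.

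**Moving the thresholds.** Take an optimal tree satisfying $\mathcal C_n$. In each block with a pending node, move the threshold of $t^*$ by $\rho'w_{t^*}$ towards its anchor side.

No point changes side, so the tree remains optimal. The clearance of $t^*$ is now at least $\rho'w_{t^*}$, and $|h_{t^*}(z)|=(1-\rho')w_{t^*}\le w_{t^*}$. Declaring $t^*$ non-pending gives $\mathcal B(d,k,q-1,\rho')$. □

### 4.3 Choosing the anchors

**Lemma 6.** *Suppose that (G1) and (G2) hold, and let $\rho\le\theta$.*

*(a) If $\mathcal A(d+1,4\delta,\rho)$ is attained, then so is $\mathcal B(d,4\delta,8\delta+1,\rho)$.*

*(b) If $\mathcal A(0,k,\rho)$ is attained and $k\ge1$, then so is $\mathcal B(0,k-1,k,\rho)$.*

*Proof.* (a) Take an optimal tree satisfying $\mathcal A(d+1,4\delta,\rho)$, and a block of level $d$ with root $r$. At most $8\delta+1$ of its nodes have clearance less than $\rho$. Let $t$ be one of them, and let $J_t$ be the support of $a_t$.

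If $|\mathcal I_t|\le|J_t|/2$, we use (G2) to replace $h_t$ by a split on $J_t$ that induces the same partition with clearance at least $\theta\ge\rho$. The tree remains admissible and optimal.

We declare pending the nodes whose clearance is still less than $\rho$, and give weight $1$ to all the others. Since $|h_t|\le1$ on the cube, the non-pending nodes satisfy (B2) and (B3) for any anchor.

For a pending node $t$, (G1) shows that fewer than $2|J_t|<4|\mathcal I_t|$ data points satisfy $|h_t(X_j)|<\theta$. Each point of $\mathcal I_r$ passes through at most $\delta$ splitting nodes. Hence
$$\sum_{j\in\mathcal I_r}\#\{t\text{ pending}:|h_t(X_j)|<\theta\}\le4\sum_{t\text{ pending}}|\mathcal I_t|\le4\delta|\mathcal I_r| .$$
Some $j\in\mathcal I_r$ contributes at most $4\delta$ to the left-hand side. We take $z=X_j$, and $w_t=|h_t(z)|$ for the pending nodes. This gives (B1) and (B2).

(b) We declare pending the at most $k$ nodes of clearance less than $\rho$, and give weight $1$ to the others. If there is no pending node, any anchor will do. Otherwise (3) gives $z\in V$ with $|h_t(z)|\ge1/(2p)\ge\theta$ for at least one pending node. We set $w_t=|h_t(z)|$ for all pending nodes. □

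### 4.4 Proof of Theorem 1

Put
$$\kappa=\frac{\eta}{760\,\delta^2\,n(n+1)(n+p)} .$$
There is no splitting node at depth $\delta$, so $\mathcal A(\delta,4\delta,\theta)$ is always attained.

A *pass* consists of one application of Lemma 6, then applications of Lemma 5 with $\rho'=\kappa\rho$ until $q=0$, and finally implication (4). All the values of $\rho$ are deterministic and at most $\theta\le\sigma/(3p)$, so both lemmas apply.

We first make $\delta$ passes with Lemma 6(a), for $d=\delta-1,\dots,0$. They lead to $\mathcal A(0,4\delta,\cdot)$. We then make $4\delta$ passes with Lemma 6(b), for $k=4\delta,\dots,1$. They lead to $\mathcal A(0,0,\rho^*)$ for some $\rho^*$.

The number of applications of Lemma 5 is
$$\delta(8\delta+1)+\sum_{k=1}^{4\delta}k\le19\delta^2,$$
and each fails with probability at most $\eta/(38\delta^2)$. Together with Lemma 4, this shows that $\mathcal A(0,0,\rho^*)$ is attained with probability at least $1-\eta$. Some optimal tree then has all its clearances at least
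$$\rho^*\ge\theta^{5\delta+1}\kappa^{19\delta^2}.$$

Since $n\ge2$ and $\delta\le n$, this is at least $\mu_0$ for a suitable absolute constant $c$. The statements on the formulations follow from (1) and (2). □

### 4.5 Penalties and integer coefficients

The objective of both formulations adds to the normalized number of errors a penalty $\alpha\ge0$ for each non-zero coefficient. The training algorithms of [Bertsimas and Dunn, 2017] and [Alès et al., 2023] solve them for many depths and budgets. One margin suffices for all these problems.

**Corollary 1.** *After increasing $c$, the following hold simultaneously with probability at least $1-\eta$, for all depths at most $\delta$, all budgets $C$ and all $\alpha\ge0$.*

1. *For $0<\mu\le\mu_0$, the optimal value of $(T^H)$ equals the optimal value over trees without margin constraints. The same holds for $(F^H)$ when $\beta=0$.*
2. *This value is attained by a tree whose coefficients and thresholds are, after scaling, integers of $O(\delta^2\log(np/\sigma\eta))$ bits.*

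*Proof.* There are at most $n(np+1)$ relevant pairs of a depth and a budget. We apply Theorem 1 to each of them, with failure probability $\eta/(n(np+1))$.

The penalized optimum is the minimum, over the allowed budgets, of the normalized error plus the penalty. This proves the first statement.

For the second, round each coefficient and threshold to the nearest multiple of $\mu_0/(p+1)$. Zero coefficients remain zero, and each $h_t(X_i)$ changes by at most $\mu_0/2$. No point changes side. □

## 5 The case of large leaves

The exponent of Theorem 1 comes from leaves that contain few points. In a large leaf, a point can move towards other points of the same leaf without crossing any split. All splits can then be widened together.

**Theorem 2.** *Let the dataset be $\sigma$-smooth and let $8\delta p\le b\le n$. Let $E_b$ be the event that some optimal tree has at least $b$ points in each leaf. For an absolute constant $c'$,*
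$$\Pr\big(E_b\text{ and }v_T(\mu)>\mathrm{OPT}\big)\le e^{-b/(4\delta)}+c'\,\nu\,\frac{\delta^2p^3}{\sigma^2}\Big(\frac nb\Big)^3\,n\mu .$$

*Proof.* Let $m=\lceil b/(4\delta)\rceil\ge2p$, and now define $\theta$ by $4p^2\theta/\sigma=(m/(4e^2n))^2$. Let $G$ be the event that every split satisfies $|h(X_i)|<\theta$ for fewer than $m$ points. By Lemma 3 with $s=p$, $G$ fails with probability at most
$$\Big(\frac{4en}m\Big)^m\Big(\frac{4p^2\theta}\sigma\Big)^{m/2}=e^{-m}.$$
We may assume $\mu\le\theta$, as the claimed bound otherwise exceeds $1$.

Let $\mathcal D_i$ state that each leaf has at least $b$ points, and that the points $l\le i$ satisfy $|h_t(X_l)|\ge\mu/2$ along their paths. On $E_b$, property $\mathcal D_0$ is attained. If $\mathcal D_n$ is attained, then $v_T(\mu)=\mathrm{OPT}$.

For $j\ne i$, let $\mathcal D_{i-1}^j$ add to $\mathcal D_{i-1}$ that $j$ lies in the leaf of $i$, with $|h_t(X_j)|\ge\theta$ along its path. Move $X_i$ towards $X_j$ for a time $s\ge\mu/\theta$. It stays in its leaf, and along its path $|h_t|\ge(1-e^{-s})\theta\ge\mu/2$. By Lemma 2 with $L=\infty$, the event $F_{i,j}$ that $\mathcal D_{i-1}^j$ is attained and $\mathcal D_i$ is not has probability at most $3\nu p\mu/(\theta\sigma)$.

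Suppose that $G$ holds, that $\mathcal D_{i-1}$ is attained, and that $\mathcal D_i$ is not. In a tree attaining $\mathcal D_{i-1}$, at most $\delta(m-1)\le b/4$ points of the leaf of $i$ have $|h_t|<\theta$ at some node of its path. Hence at least $3b/4-1\ge b/2$ of the events $F_{i,j}$ occur. By Markov's inequality, this has probability at most $6\nu np\mu/(b\theta\sigma)$.

Summing over $i$ and substituting the value of $\theta$ gives the result. □

If the minimal leaf size satisfies $\beta\ge8\delta p$, then $E_\beta$ always holds. When also $\beta\ge4\delta\ln(2/\eta)$, Theorem 2 shows that $(T^H)$ is exact with probability at least $1-\eta$ for a margin that is inverse polynomial in all parameters, including the depth.

Suppose instead that $\beta=0$, that $p$, $\delta$ and $\sigma$ are fixed, and that with probability tending to $1$ some optimal tree has leaves of size $\Omega(n)$. Then any $\mu=o(1/n)$ makes both formulations exact with probability tending to $1$.

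## 6 Limits on the choice of the margin

### 6.1 Random datasets

The scale $1/n$ cannot be improved by more than a logarithm. Beyond it, the gap between the two formulations observed in [Alès et al., 2023] can grow to half of the dataset.

**Proposition 2.** *Fix $p$, $\delta$ and $C\ge1$, and let $\beta=0$. Let the $X_i$ be independent and uniform on $[0,1]^p$, with $y_i=\mathbf 1[x_{i,1}>1/2]$. If $\mu\to0$ and $n\mu/\log n\to\infty$, then with probability tending to $1$,*
$$\mathrm{OPT}=0,\qquad1\le v_F(\mu)\le2\mu n,\qquad v_T(\mu)\ge\big(\tfrac12-o(1)\big)n .$$

Given its labels, this dataset is $\tfrac12$-smooth.

*Proof.* The split on the first feature at $1/2$ shows that $\mathrm{OPT}=0$. With probability tending to $1$ its strip contains at most $2\mu n$ points, so $v_F(\mu)\le2\mu n$.

Intersections of $\delta+1$ halfspaces have bounded VC dimension. By the $\varepsilon$-net theorem [Haussler and Welzl, 1987], with probability tending to $1$ each of them that has volume at least $\varepsilon=O(\log n/n)$ in the cube contains a data point.

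Consider a tree with all clearances at least $\mu/2$, and a node $t$ with region $K\subseteq[0,1]^p$. The set $K\cap\{|h_t|<\mu/2\}$ contains no data point, so its volume is less than $\varepsilon$.

Let $g$ be the density of the image under $h_t$ of the Lebesgue measure on $K$. Then $g(r)\le\varepsilon/\mu$ for some $|r|<\mu/2$. By the Brunn–Minkowski inequality $g$ is unimodal, so $g\le\varepsilon/\mu$ on one side of $r$. Its support has length at most $1$. Hence one child of $t$ has volume at most $\varepsilon/\mu+\varepsilon=o(1)$.

Always following the other child, we reach a leaf of volume $1-o(1)$. By uniform convergence [Vapnik and Chervonenkis, 1971], it contains $(1/2-o(1))n$ points of each class. This proves the bound on $v_T(\mu)$.

Finally, a solution of $(F^H)$ without errors has no point in a strip, and would give $v_T(\mu)=0$. Thus $v_F(\mu)\ge1$. □

### 6.2 Unperturbed datasets

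We now show that the perturbation is needed at every fixed depth, even for approximate optimality.

In the *greater-than* problem, two players hold $k$-bit integers $u$ and $w$ and must decide whether $u>w$. For each fixed $r$, any randomized protocol with $r$ messages and error probability at most $1/3$ exchanges $\Omega(k^{1/r})$ bits [Miltersen et al., 1998]. We combine this with the simulation of threshold functions by protocols, in the manner of [Nisan, 1993].

**Proposition 3.** *For each $\delta$ there is $c_\delta>0$ with the following property. For every large even $p$, there is a linearly separable dataset with $p$ binary features and $n=p^{O(1)}$ points such that, for $\beta=0$ and every budget,*
$$v_T(\mu)\ge v_F(\mu)\ge n/4\qquad\text{whenever}\qquad 2^{-c_\delta\,p^{1/(\delta+1)}}\le\mu\le1 .$$

*Proof.* Let $p=2k$. The features are the bits of $u$ and $w$, and the label is $\mathbf 1[u>w]$. One split classifies all such points correctly.

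A solution of $(F^H)$ gives a deterministic protocol. At the current node, one player sends its part of the sum $a^\top x$, rounded to within $\mu/4$. The other adds its own part and compares the result with $b-\mu/2$. It then sends the outcome, together with its rounded part for the next node.

This protocol has at most $\delta+1$ messages of $O(\log(2/\mu))$ bits each. It answers correctly on every point that the solution can count as correctly classified, since such a point avoids all the strips on its path.

Choose $c_\delta$ small enough for the lower bound above to apply. By the minimax theorem, there is a distribution on $(u,w)$ under which every such protocol errs with probability at least $1/3$.

Consider the sets of points that the solutions of $(F^H)$ can count as correctly classified, with $\mu$ allowed to vary. They are Boolean combinations of a bounded number of halfspaces, so they form a class of VC dimension polynomial in $p$. By uniform convergence, some sample of polynomial size approximates all their probabilities within $1/12$. On this sample, every solution counts at least $n/4$ errors. □

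## 7 Conclusion

We have shown that on perturbed data the margin in the formulations $(T^H)$ and $(F^H)$ need not be exponentially small in the number of features. At every fixed depth an inverse polynomial margin preserves the exact optimum, and at depth $\delta$ coefficients of $O(\delta^2\log(np/\sigma\eta))$ bits suffice. For trees with large leaves the exponent does not depend on the depth, and in the most favourable case the admissible margin reaches the scale $1/n$.

The constant in the exponent of Theorem 1 is large, so this theorem does not certify the values of $\mu$ used in current experiments. We also do not know whether the factor $\delta^2$ is needed. The natural next question is whether the failure probability is always at most $\mu$ times a fixed polynomial in $n$, $p$ and $1/\sigma$, without any condition on the leaves.
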